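# Gaussian Width Lower Bounds for Regularized Classification Coresets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many weighted points are needed for a $(1\pm\varepsilon)$-approximation of logistic, hinge, or ReLU loss with regularizer $\mathcal R(x)/k$, for essentially every norm $\mathcal R$. Up to polylogarithmic factors, the answer is $k/\varepsilon^2$ times a dimension-free Gaussian width of the unit ball of $\mathcal R$. Alishahi, Munteanu, Omlor, and Phillips (2026) treated the norms $\ell_1$ and $\ell_2$, and their $\ell_1$ lower bound covers only i.i.d. sampling. Our lower bounds hold for all coresets, with arbitrary real weights, and norm sampling attains them.

For polynomially related parameters we find the size up to constants. It is $\Theta(k\log k/\varepsilon^2)$ for $\ell_1$, and $\Theta(k\sqrt{b\log k}/\varepsilon^2)$ for the group lasso with groups of size $b\le k^{2-\Omega(1)}$ and for the nuclear norm of $b\times b$ matrices. So, unlike in spectral and $\ell_1$ sparsification, no selection rule removes the logarithm that sampling pays. Finally, we construct a monotone Lipschitz loss that has no sublinear coreset even in one dimension. This shows that the general quadratic upper bound of Alishahi et al. needs an additional hypothesis.

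## 1 Introduction

Regularization makes it possible to compress the training data of a linear classifier. We ask how the possible compression depends on the regularizer. Let $\mathcal P$ be a distribution of vectors $a\in\mathbb R^d$, each a feature vector multiplied by its label, and let

$$f(x)=f_0(x)+\mathcal R(x)/k,\qquad f_0(x)=\int g(\langle a,x\rangle)\,d\mathcal P(a).$$

We look for few points $a_1,\dots,a_m$ and weights $\alpha_1,\dots,\alpha_m$ such that

$$\forall x\in\mathbb R^d:\quad \Big|f_0(x)-\frac1m\sum_{i=1}^m\alpha_i\,g(\langle a_i,x\rangle)\Big|\le\varepsilon f(x).\tag{1}$$

Throughout, $k\ge2$ and $\mathcal R$ is a norm whose unit ball $K$ satisfies $\max_{x\in K}\|x\|_2=1$. A *classification loss* is a convex, non-increasing function $g\ge0$ whose Lipschitz constant equals $1$. Both normalizations only rescale $k$. The main examples are logistic loss $\ln(1+e^{-r})$, hinge loss $(1-r)_+$, and ReLU loss $(-r)_+$.

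**Classic related work.** Uniform convergence of real-valued classes is governed by the fat-shattering dimension [ABCH97], which Mendelson and Schechtman [MS04] estimated for linear functionals on convex bodies. For relative error, sampling often loses a logarithmic factor that careful selection avoids. Batson, Spielman, and Srivastava [BSS12] showed that $O(d/\varepsilon^2)$ reweighted rows preserve $\|Ax\|_2$. Reis and Rothvoss [RR26] recently proved the same for $\|Ax\|_1$.

**Contemporary related work.** For regularized classification, Samadian et al. [SPMIC20] obtained sample size $\tilde O(dk/\varepsilon^2)$, and Alishahi and Phillips [AP24] obtained the dimension-free size $\tilde O(k^3/\varepsilon^2)$. The closest work is that of Alishahi, Munteanu, Omlor, and Phillips [AMOP26]. For the three losses above they give $\Theta(k^2/\varepsilon^2)$ for $\ell_2$. For $\ell_1$ they give an upper bound of order $k/\varepsilon^2$ times a cubed logarithm and an iterated logarithm, and a lower bound $\Omega(k\log k/\varepsilon^2)$ against i.i.d. importance sampling. Against general coresets, Mai, Musco, and Rao [MMR21] proved $\tilde\Omega(k)$ for constant $\varepsilon$.

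**In this paper we show how far these bounds can be improved, by any choice of norm and any method of selecting points.** One geometric parameter of $K$ explains both the linear and the quadratic rate, and gives the rate for the other norms. For $\varepsilon\ge k^{-O(1)}$, the $\ell_1$ bound improves to $k\log k/\varepsilon^2$ and no coreset does better. We do not treat squared norms or sigmoid loss.

**Further related work.** Our constructions adapt several known ideas. Hypercube instances for $\varepsilon^{-2}$ lower bounds are due to Li, Wang, and Woodruff [LWW21], and isolating a data point with a bias coordinate is used in [MMR21]. Lemma C.4 is a weighted tensor variant of the extractor lower bound of Radhakrishnan and Ta-Shma [RT00]. We realize it with dual certificates as in [CT05]. Lemma C.2 uses K-convexity in the manner of [MP87, DNTT18], together with a blockwise form of the contraction proof of the $M^*$ bound [Ver15]. The upper bounds use standard tools: bracketing [Oss87], generic chaining [Tal14], and $\ell_\infty$ covers as in [SST10, AMOP26].

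## 2 Sampling, coresets, and widths

**Sampling distribution.** We use the norm sampling scheme of [AMOP26]. Let $S=1+\mathbb E_{\mathcal P}\|a\|_2<\infty$ and $\alpha(a)=2S/(1+\|a\|_2+S)$. Points are drawn independently from $d\mathcal Q=d\mathcal P/\alpha$ and receive the weights $\alpha_i=\alpha(a_i)$.

**Finite data or coresets.** A *coreset* of size $m$ is any choice of $m$ points from the support of $\mathcal P$, with any real weights, that satisfies (1). It may depend on $\mathcal P$ in an arbitrary way. For a fixed classification loss, let $m^*(k,\varepsilon)$ be the least $m$ such that every finitely supported distribution on the Euclidean unit ball has a coreset of size $m$. Such distributions have $S\le2$.

**Widths of the regularizer.** Let $G$ be a standard Gaussian vector and $P_E$ the orthogonal projection onto a subspace $E$. Define

$$w(K)=\mathbb E\max_{x\in K}\langle G,x\rangle,\qquad w_n=\max_{\dim E\le n}w(P_EK),\qquad N(k)=\max\{n\in\mathbb N: n\le k\,w_n\}.$$

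We call $N(k)$ the *critical dimension*. It lies between $k/3$ and $k^2$, whatever $d$ is. Once $k\,w(K)\ge d$, it equals $\lfloor k\,w(K)\rfloor$.

The sharp bounds also use the *linear width*

$$\lambda(K)=\max\{\operatorname{tr}H: H\in\mathbb R^{d\times d},\ \mathbb E\,\mathcal R(HG)\le1\}.$$

For $P_EK$ it is computed inside $E$. We have $\lambda(K)\ge w(K)/\kappa$, where $\kappa$ is the K-convexity constant of $\mathcal R$ (Lemma A.2). Always $\kappa=O(\ln 2d)$, and $\kappa=O(1)$ for, e.g., ellipsoids and $\ell_p$ with fixed $1<p<\infty$.

## 3 Our results

Table 1 lists the consequences for common regularizers. Its entries are derived in Appendix A.

| $\mathcal R$ | $\varepsilon^2m^*$ up to $\operatorname{polylog}(k/\varepsilon)$ | $\varepsilon^2m^*$ up to constants | range for the third column |
|---|---|---|---|
| $\ell_1$ | $k$ | $k\ln k$ | $d\ge k$ |
| $\ell_p$, $1<p\le2$ | $\min(k^p,\,kd^{1-1/p})$ | $kd^{1-1/p}\sqrt{\ln k}$ | $k^\gamma\le d\le k^{p-\gamma}$ |
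| group lasso, group size $b$ | $\min(k^2,\,k\sqrt b)$ | $k\sqrt{b\ln k}$ | $k^\gamma\le b\le k^{2-\gamma}$ |
| nuclear norm, $b\times b$ | $\min(k^2,\,k\sqrt b)$ | $k\sqrt{b\ln k}$ | $k^\gamma\le b\le k^{2-\gamma}$ |

**Table 1.** The second column holds for $\varepsilon\le\varepsilon_0$ and $d\ge C\ln(k/\varepsilon)$. The third holds for fixed $p$ and $\gamma>0$, large $k$, and $k^{-1/\gamma}\le\varepsilon\le\varepsilon_0$.

Here and below, $c,C,\varepsilon_0$ are positive absolute constants, and $c,C$ may change between occurrences.

### 3.1 Upper bounds

The upper bounds show that the lower bounds of Section 3.2 are attained, by a sampler that does not need to know $\mathcal R$.

**Theorem 3.1.** *Let $g$ be a classification loss, $\varepsilon,\delta\in(0,1/2)$, and $m\ge3$. Norm sampling satisfies (1) with probability at least $1-\delta$ under either of these conditions:*

*(a) $m\ge C\varepsilon^{-2}N(Sk)\ln^4(m)\ln(1/\delta)$;*

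*(b) $m\ge C\varepsilon^{-2}Sk\,\big(w_m\sqrt{\ln m}+\ln(m/\delta)\big)$.*

### 3.2 Lower bounds

**A lower bound for general norms.** Our first main result matches Theorem 3.1(a).

**Theorem 3.2.** *Let $\varepsilon\le\varepsilon_0$ and $\Lambda=\ln(k/\varepsilon)$. Suppose that $K$ contains at least $C\Lambda$ orthonormal vectors, or that $N(k)\ge Ck\Lambda^3$. Then, for every classification loss,*

$$m^*(k,\varepsilon)\ge\frac{c\,N(k)}{\varepsilon^2\Lambda^8}.$$

The first hypothesis holds for every norm between $\ell_2$ and $\ell_1$ once $d\ge C\Lambda$. Some hypothesis is needed, because two points suffice for ReLU loss when $d=1$.

**Sharp lower bounds.** Our second main result shows that the factor $\sqrt{\ln m}$ in Theorem 3.1(b) is necessary for all coresets.

**Theorem 3.3.** *Fix $\gamma\in(0,1]$. Let $k\ge k_0(\gamma)$ and $k^{-1/\gamma}\le\varepsilon\le\varepsilon_0$. The following hold for every classification loss.*

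*(a) If $\mathcal R=\|\cdot\|_1$ and $d\ge k$, then $m^*(k,\varepsilon)=\Omega_\gamma(k\ln k/\varepsilon^2)$.*

*(b) If $E$ is a subspace with $\lambda:=\lambda(P_EK)\ge k^\gamma\max(1,\dim E/k)$, then $m^*(k,\varepsilon)=\Omega_\gamma(k\lambda\sqrt{\ln k}/\varepsilon^2)$.*

In particular, one formula gives the optimal size for all norms with bounded K-convexity constant.

**Corollary 3.4.** *For $k,\varepsilon$ as in Theorem 3.3, every norm with $w(K)\ge k^\gamma\max(1,d/k)$ satisfies*

$$\frac{c_\gamma}{\kappa}\cdot\frac{k\,w(K)\sqrt{\ln k}}{\varepsilon^2}\ \le\ m^*(k,\varepsilon)\ \le\ C_\gamma\,\frac{k\,w(K)\sqrt{\ln k}}{\varepsilon^2}.$$

*Proof.* From $d/k\le w(K)\le\sqrt d$ we get $d\le k^2$, so $\kappa=O(\ln k)$. For large $k$, Theorem 3.3(b) therefore applies to $E=\mathbb R^d$ with $\gamma/2$. The upper bound is Theorem 3.1(b), in which $\ln m=O_\gamma(\ln k)$. ∎

We do not know whether the factor $1/\kappa$ can always be removed.

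**Impossibility results.** Convexity cannot simply be dropped from Theorem 3.1.

**Theorem 3.5.** *There is a non-increasing, $1$-Lipschitz function $g\ge0$ with $g(0)=1$ that has the following property. For every $n$ there is a distribution on $n+1$ points of $\mathbb R$ with $\mathbb E|a|=1$ such that, for $\mathcal R(x)=|x|$, every $k$, and every $\varepsilon\le1/24$, each coreset has at least $n/2$ points.*

Theorem 3.1 of [AMOP26] states that $O((SLk)^2\varepsilon^{-2}\ln(1/\delta))$ samples suffice for every $L$-Lipschitz loss under $\ell_1$ or $\ell_2$ regularization. By Theorem 3.5, this does not hold in that generality. The step that fails is the use of the contraction principle inside a supremum normalized by $f(x)$, in their Lemma B.4. The example also shows that their Theorem 3.3 needs its restriction to a sublevel set. It does not contradict their bounds for the four losses they name.

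## 4 Technical overview

### 4.1 Upper bounds

Every classification loss is, up to an additive constant, a mixture of shifted hinges. So it suffices to approximate all shifted hinges at once. We chain from below, approximating each vector of losses by the coordinatewise infimum over a cell of a partition. All increments are then nonnegative, so their $\ell_1$ norms sum to at most the loss itself. This yields relative error with no loss for the number of scales.

### 4.2 Lower bounds

**From norms to Euclidean blocks.** We show that a projection of $K$ contains a product of $r$-dimensional Euclidean balls, with radii $\rho_j$ satisfying $\sum_j\rho_j\sqrt r=\Omega(\lambda(K))$. One query in $K$ can attack all blocks at the same time, so lower bounds for the blocks add up.

**The factor $\varepsilon^{-2}$.** In a block of logarithmic dimension we place about $k\rho_j$ clusters, each of which a halfspace can isolate. Each cluster is a hypercube with $\tilde\Theta(\varepsilon^{-2})$ vertices. If half of a cluster is missing, some hinge detects this, whatever the remaining weights are.

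**The logarithm.** The logarithm in [AMOP26] comes from one of $k$ atoms being sampled too often, which a coreset can simply correct. We replace the atoms by the edges of a complete bipartite graph, or of a multipartite hypergraph when $\varepsilon$ is small. One side has $D$ vertices and the other has $s\ll D$. For any sparse reweighting, some subset of the small side causes an error of order $\sqrt{s\ln(D/s)}$ at $s$ vertices of the large side. A single hinge selects exactly the edges between these two sets.

## A Preliminaries

We write $\mathcal R^*$ for the dual norm, $K^\circ$ for its unit ball, and $B(F)$ for the Euclidean unit ball of a subspace $F$. Thus $w(P_EK)=\mathbb E\,\mathcal R^*(P_EG)$. The $\sigma_i$ are independent uniform signs. Results quoted from the literature are stated in Appendix D.

### A.1 Bounds on the widths

**Lemma A.1.** *For $n'\le n$ we have $\frac12\sqrt{n'/n}\,w_n\le w_{n'}\le w_n$. Moreover $k/3\le N(k)\le k^2$, and for $t\ge1$,*

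$$\lfloor t\rfloor N(k)\le N(tk)\le8t^2N(k).$$

*Proof.* Clearly $w_{n'}\le w_n$. Let $E$ attain $w_n$. We may assume $\dim E>n'$. The width $w(P_EK)$ equals $\mathbb E\|P_EG\|_2$ times the mean of $\mathcal R^*$ on the unit sphere of $E$. Passing to a uniformly random $n'$-dimensional subspace of $E$ preserves this mean in expectation. In dimension $q$ we have $\sqrt q/2\le\mathbb E\|G\|_2\le\sqrt q$, which gives the first claim.

The bounds on $N(k)$ follow from $\sqrt{2/\pi}\le w_n\le\sqrt n$. Monotonicity of $w_n$ gives $\lfloor t\rfloor N(k)\le N(tk)$. Finally, let $n=N(tk)$ and $n'=N(k)+1$, and assume $n'\le n$, as otherwise there is nothing to prove. Then $n'>kw_{n'}\ge\sqrt{n'n}/(2t)$, so $n\le4t^2n'\le8t^2N(k)$. ∎

**Lemma A.2.** *We have $\lambda(K)\ge w(K)/\kappa$ and $\lambda(K)\ge d/\mathbb E\,\mathcal R(G)$.*

*Proof.* Let $\psi(G)$ maximize $\langle G,\cdot\rangle$ over $K$, and put $H=\mathbb E[\psi(G)G^T]$. Then $\operatorname{tr}H=w(K)$, and Lemma D.5 gives $\mathbb E\,\mathcal R(HG)\le\kappa$. For the second claim, use a multiple of the identity. ∎

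### A.2 The entries of Table 1

All four unit balls contain an orthonormal basis. So it suffices to estimate $w_n$ and $\lambda$, and to apply Theorems 3.1–3.3 with a suitably smaller $\gamma$. Let $\dim E\le n$.

*The $\ell_p$ norm.* Let $q=p/(p-1)$. The coordinates of $P_EG$ have variances at most $1$, with sum at most $\min(n,d)$. Hence $\mathbb E\|P_EG\|_q\le C\sqrt q\min(n,d)^{1/q}$. Coordinate subspaces attain this order. Lemma A.2 gives $\lambda(K)\ge d^{1-1/p}$.

*The group lasso* $\mathcal R(x)=\sum_I\|x_I\|_2$, with disjoint groups $I$ of size $b$. The case $b=1$ is $\ell_1$. Put $Y_I=\|(P_EG)_I\|_2$ and $\tau_I^2=\mathbb EY_I^2$. Then $\tau_I^2\le b$ and $\sum_I\tau_I^2\le n$, and $Y_I$ is a $\min(1,\tau_I)$-Lipschitz function of $G$. For $q=2+\ln n$, Gaussian concentration gives

$$\mathbb E\max_IY_I\le\sqrt b+C\sqrt q\,\Big(\sum_I\min(1,\tau_I)^q\Big)^{1/q}\le\sqrt b+C\sqrt{\ln2n}.$$

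The projection of $K$ onto one group is a Euclidean unit ball. It has linear width at least $\sqrt b$, and it shows that $w_n\ge\frac12\sqrt{\min(n,b)}$.

*The nuclear norm.* Here $w(K)$ is the expected operator norm of a Gaussian matrix, which is at most $2\sqrt b$. The projection of $K$ onto one row is again a Euclidean unit ball of dimension $b$.

## B Upper bounds

### B.1 Chaining from below

**Lemma B.1.** *Let $t(\tau)\in[-3,3]^m$ for $\tau$ in an index set. Let $\mathcal A_0,\mathcal A_1,\dots$ be finite partitions of this set, each refining the previous one. Let $\Delta_j(\tau)$ be the $\ell_\infty$ diameter of the image under $t$ of the cell of $\mathcal A_j$ containing $\tau$. Put $\Delta_{-1}=3$ and $z_j=\ln(2^{j+1}|\mathcal A_j|/\delta)$. With probability at least $1-\delta$, for all $\tau$ and $J$,*

$$\sum_i(\sigma_i-\varepsilon)\,t_i(\tau)_+\le m\Delta_J(\tau)+\sum_{j=0}^J\Delta_{j-1}(\tau)\min\Big(\frac{z_j}{\varepsilon},\sqrt{2mz_j}\Big).$$

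*Proof.* Let $\varphi_j$ be the coordinatewise infimum of $t_+$ over the cell of $\mathcal A_j$ containing $\tau$, and let $\varphi_{-1}=0$. The increment $u_j=\varphi_j-\varphi_{j-1}$ depends only on this cell, and its entries lie in $[0,\Delta_{j-1}(\tau)]$. The entries of $t(\tau)_+-\varphi_J$ lie in $[0,\Delta_J(\tau)]$.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all increments satisfy $\langle\sigma,u_j\rangle\le\sqrt{2z_j}\|u_j\|_2$. The right side is at most $\sqrt{2mz_j}\|u_j\|_\infty$. It is also at most

$$\sqrt{2z_j\|u_j\|_\infty\|u_j\|_1}\le\varepsilon\|u_j\|_1+z_j\|u_j\|_\infty/\varepsilon.$$

Since $u_j\ge0$, we have $\sum_i(\sigma_i-\varepsilon)u_{j,i}=\langle\sigma,u_j\rangle-\varepsilon\|u_j\|_1$. Summing over $j$ proves the claim. ∎

Put $k'=2Sk$. Let $\Phi$ consist of the functions

$$\phi_{x,\theta}(a)=\frac{\alpha(a)}{2S}\,(\theta-\langle a,x\rangle)_+,\qquad x\in K,\ \theta\le2S.$$

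They take values in $[0,3]$, because $\alpha(a)\le2$ and $\alpha(a)\|a\|_2\le2S$.

**Lemma B.2.** *Assume condition (a) or (b) of Theorem 3.1, and fix any $a_1,\dots,a_m$. With probability at least $1-\delta$,*

$$\sup_{\phi\in\Phi}\sum_i(\sigma_i-\varepsilon)\phi(a_i)\le\varepsilon m/k'.$$

*Proof.* Let $v_i=\alpha(a_i)a_i/(2S)$, so $\|v_i\|_2\le1$. Let $\beta_i(\theta)=\max\{-1,\alpha(a_i)\theta/(2S)\}\in[-1,2]$. Then $\phi_{x,\theta}(a_i)=(t_i)_+$ for $t_i=\beta_i(\theta)-\langle v_i,x\rangle$.

Each $\beta_i$ is non-decreasing. So, when $1/\eta$ is a power of two, grouping the values of $\theta$ by $(\lfloor\beta_i(\theta)/\eta\rfloor)_i$ gives at most $1+3m/\eta$ classes. On each class, every $\beta_i$ varies by at most $\eta$. These partitions are nested. We combine them with partitions of $K$ and apply Lemma B.1.

*Condition (a).* Suppose that $K$ $\eta$-shatters $n$ of the $v_i$, where $\eta\le1$, and let $V$ have these vectors as columns. Let $P$ project onto the span of the eigenvectors of $V^TV$ with eigenvalue at most $2$. As $\operatorname{tr}V^TV\le n$, we have $\operatorname{tr}P\ge n/2$. Hence

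$$\mathbb E\|PG\|_1=\sqrt{2/\pi}\sum_i\sqrt{P_{ii}}\ge n/\sqrt{2\pi}.$$

The covariance of $VPG$ is at most twice a projection of rank at most $n$. Lemma D.4 now gives $\eta n/\sqrt{2\pi}\le\mathbb E\,\mathcal R^*(VPG)\le\sqrt2\,w_n$. Thus $n\le N(4/\eta)$.

Let $J=\lceil\log_2m\rceil$ and $Z=N(k')\ln^2(m)\ln(1/\delta)$. For each $j\le J$, apply Lemma D.3 with radius $2^{-j-2}$, and partition $\theta$ with $\eta=2^{-j-1}$. Let $\mathcal A_j$ be the common refinement of the resulting partitions up to level $j$. Then $\Delta_j\le2^{-j}$, and Lemma A.1 gives

$$z_j\le C\ln^2(m)\ln(1/\delta)\sum_{l\le j}N(2^{l+6})\le CZ\max\{2^j/k',\,(2^j/k')^2\}.$$

In Lemma B.1, use the first term of the minimum when $2^j\le k'$ and the second otherwise. The supremum is at most

$$1+C\ln(m)\big(Z/\varepsilon+\sqrt{mZ}\big)/k'.$$

This is at most $\varepsilon m/k'$ under condition (a), since $k'/3\le N(k')\le32N(Sk)$.

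*Condition (b).* Let $E$ be the span of the $v_i$. The vector $t$ depends on $x$ only through $P_Ex$. Take the partitions $\mathcal B_n$ of $P_EK$ from Lemma D.1. The seminorm $\|x\|=\max_i|\langle v_i,x\rangle|$ has $\mathbb E\|G\|\le C\sqrt{\ln m}$. By Lemma D.2, each cell $B\in\mathcal B_n$ splits into at most $2^{2^n}$ pieces of $\|\cdot\|$-diameter at most $C\sqrt{\ln m}\,2^{-n/2}\operatorname{diam}_2B$.

Let $n_0$ be least with $2^{n_0}\ge\ln(m/\delta)$. For $n=n_0+j$, let $\mathcal A_j$ be the common refinement of these pieces up to level $n$ and of the partition of $\theta$ with $\eta=4^{-n}$. Then $|\mathcal A_j|\le2^{2^{n+2}}(1+3m4^n)$, so $z_j\le C2^n$. Letting $J\to\infty$ in Lemma B.1 bounds the supremum by

$$\frac C\varepsilon\Big(2^{n_0}+\sqrt{\ln m}\,\sup_x\sum_n2^{n/2}\operatorname{diam}_2B_n(x)\Big)\le\frac C\varepsilon\big(\ln(m/\delta)+w_m\sqrt{\ln m}\big).$$

This is at most $\varepsilon m/k'$ under condition (b). ∎

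### B.2 Proof of Theorem 3.1

It suffices to obtain error $8\varepsilon$ and failure probability $8\delta$ for $\varepsilon\le1/5$. For $\phi\in\Phi$ put $p=\mathbb E_{\mathcal Q}\phi+1/k'$. Let $\hat p$ and $\hat p'$ be the same quantity with the expectation replaced by the average over the sample and over an independent second sample.

Swap the $i$-th points of the two samples according to $\sigma_i$. This preserves their joint law. Applying Lemma B.2 to both samples and to $\pm\sigma$ shows that, with probability at least $1-4\delta$,

$$|\hat p-\hat p'|\le\varepsilon(\hat p+\hat p')\quad\text{for all }\phi\in\Phi.$$

For a fixed $\phi$, Chebyshev's inequality gives $\Pr(|\hat p'-p|>\varepsilon p)\le3k'/(m\varepsilon^2)\le1/2$. The displayed inequality and $|\hat p'-p|\le\varepsilon p$ together imply $|\hat p-p|\le4\varepsilon p$. So if the first sample violates this last bound for some $\phi$, the displayed inequality fails with conditional probability at least $1/2$. Hence, with probability at least $1-8\delta$, we have $|\hat p-p|\le4\varepsilon p$ for all $\phi\in\Phi$.

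Let $F(x,\theta)=\mathbb E_{\mathcal P}(\theta-\langle a,x\rangle)_+$ and let $\hat F$ be its weighted sample estimate. We have shown that $|\hat F-F|\le4\varepsilon(F+1/k)$ for $x\in K$ and $\theta\le2S$. We claim that, for all $x$ and $\theta$,

$$|\hat F(x,\theta)-F(x,\theta)|\le8\varepsilon\big(F(x,\theta)+\mathcal R(x)/k\big).\tag{2}$$

This is trivial if $x=0$ and $\theta\le0$. Otherwise, by homogeneity, assume $\max\{\mathcal R(x),\theta/(2S)\}=1$. If $\mathcal R(x)=1$, the claim is immediate. If $\theta=2S$, it follows from $F\ge S\ge1/k$.

Finally, $g(r)=g(\infty)+\int(\theta-r)_+\,d\nu(\theta)$, where the second derivative $\nu$ of $g$ is a probability measure. Integrate (2) against $\nu$, and handle the constant $g(\infty)$ with (2) at $(x,\theta)=(0,1)$. ∎

## C Lower bounds

### C.1 Hard sets and their sums

For a finite indexed family $X$ of points in the Euclidean unit ball and $u\in\mathbb R^X$, put

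$$\operatorname{loss}(x)=\sum_{a\in X}\langle a,x\rangle_+,\qquad\operatorname{err}(x)=\sum_{a\in X}(u_a-1)\langle a,x\rangle_+.$$

We call $X$ *$(q,\varepsilon)$-hard* for a norm if, for every $u$ with at most $|X|/2$ nonzero entries, some $x$ of norm at most $1$ satisfies

$$|\operatorname{err}(x)|>\varepsilon\big(\operatorname{loss}(x)+|X|/q\big).$$

We pass to ReLU loss by scaling, as in [AMOP26]. Every classification loss has $g(-\beta t)/\beta\to t_+$ as $\beta\to\infty$. Consider a coreset of size $m$ for the uniform distribution on $-X$. Apply (1) at $\beta x$, divide by $\beta$, and take the limit. This gives a vector $u$ with at most $m$ nonzero entries such that

$$|\operatorname{err}(x)|\le\varepsilon\big(\operatorname{loss}(x)+|X|/k\big)\quad\text{for all }x\in K.\tag{3}$$

In particular, a $(k,\varepsilon)$-hard set for $\mathcal R$ gives $m^*(k,\varepsilon)>|X|/2$.

**Lemma C.1.** *Let $F$ be the orthogonal sum of subspaces $F_j$, and suppose that $P_FK\supseteq\sum_j\rho_jB(F_j)$. If each $X_j\subset F_j$ is $(k\rho_j,4\varepsilon)$-hard for the Euclidean norm on $F_j$, then $m^*(k,\varepsilon)>\frac14\sum_j|X_j|$.*

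*Proof.* Let $X$ be the disjoint union of the $X_j$, and let $u$ have at most $|X|/4$ nonzero entries. The blocks in which at most half of the entries are nonzero contain at least $|X|/2$ points. Each of them has a query $y_j\in B(F_j)$ that witnesses hardness. Among them, choose a set $\mathcal J$ of blocks whose errors have the same sign and that contain at least $|X|/4$ points. Pick $x\in K$ with $P_Fx=\sum_{j\in\mathcal J}\rho_jy_j$. The other blocks have zero loss and zero error at $x$. Therefore

$$|\operatorname{err}(x)|>4\varepsilon\sum_{j\in\mathcal J}\rho_j\Big(\operatorname{loss}(y_j)+\frac{|X_j|}{k\rho_j}\Big)\ge\varepsilon\big(\operatorname{loss}(x)+|X|/k\big),$$

which violates (3). ∎

**Lemma C.2.** *Let $K$ be a symmetric convex body in the Euclidean unit ball of $\mathbb R^n$. Let $r\ge1$ be an integer with $\lambda:=\lambda(K)\ge8\sqrt r$. Then there are orthogonal $r$-dimensional subspaces $F_j$ with sum $F$, and radii $\rho_j$, such that*

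$$P_FK\supseteq\sum_j\rho_jB(F_j),\qquad\frac{\lambda}{12n}\le\rho_j\le1,\qquad\sum_j\rho_j\ge\frac{\lambda}{12\sqrt r}.$$

*Proof.* Let $H$ attain $\lambda$. Replacing $H$ by $(HH^T)^{1/2}$ preserves the law of $HG$ and does not decrease the trace. So in a suitable orthonormal basis $H$ is diagonal, with entries $h_1\ge\dots\ge h_n\ge0$. Jensen's inequality gives $\sqrt{2/\pi}\,\|h\|_2\le\mathbb E\|HG\|_2\le1$. Hence $\sum_{i<2r}h_i\le2\sqrt r\le\lambda/4$.

Keep the indices $1\le j\le n/(2r)$ with $h_{2rj}\ge\lambda/(4n)$. Every $i\ge2r$ has $h_i\le h_{2rj}$ for $j=\lfloor i/2r\rfloor$. Summing over the kept indices, we get

$$\lambda\le\lambda/4+2r\sum_jh_{2rj}+\lambda/4.$$

So the radii $\rho_j=\sqrt r\,h_{2rj}/3$ satisfy both claimed lower bounds.

Let $I_j=\{2r(j-1)+1,\dots,2rj\}$. Let $G_{j1},\dots,G_{jr}$ be standard Gaussian vectors in $\mathbb R^{I_j}$, all independent. Symmetrization and Lemma D.6 give

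$$\begin{aligned}\mathbb E\sup_{y\in K^\circ}\sum_{j,l}\Big(\sqrt{2/\pi}\,\|(Hy)_{I_j}\|_2-|\langle G_{jl},Hy\rangle|\Big)&\le2\,\mathbb E\sup_{y\in K^\circ}\sum_{j,l}\sigma_{jl}\langle G_{jl},Hy\rangle\\&\le2\sqrt r\;\mathbb E\sup_{y\in K^\circ}\langle G,Hy\rangle\le2\sqrt r.\end{aligned}$$

The second step holds because $\sum_{j,l}\sigma_{jl}G_{jl}$ is distributed as $\sqrt r$ times a coordinate projection of $G$.

Fix an outcome for which the supremum on the left is at most $2\sqrt r$. Choose an $r$-dimensional subspace $F_j\subset\mathbb R^{I_j}$ on which the $r$ functionals $y\mapsto\langle G_{jl},Hy\rangle$ vanish. If $y=\sum_jy_j\in K^\circ$ with $y_j\in F_j$, then

$$r\sqrt{2/\pi}\sum_jh_{2rj}\|y_j\|_2\le2\sqrt r,$$

and so $\sum_j\rho_j\|y_j\|_2\le1$. By homogeneity, $\sum_j\rho_j\|y_j\|_2\le\max_{x\in K}\langle x,y\rangle$ for all $y\in F$. The two sides are the support functions of $\sum_j\rho_jB(F_j)$ and $P_FK$. This proves the inclusion, which in turn gives $\rho_j\le1$. ∎

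### C.2 The lower bound for general norms

**Lemma C.3.** *Let $q>0$ and $\varepsilon\le\min(1,q)/300$. There is a $(q,\varepsilon)$-hard set for the Euclidean norm in dimension $O(\ln((1+q)/\varepsilon))$ with at least $c\min(q,q^2)/(\varepsilon^2\ln^4(1/\varepsilon))$ points.*

*Proof.* For $q<1$, every $(1,\varepsilon/q)$-hard set is $(q,\varepsilon)$-hard. So assume $q\ge1$. Let $b\ge1$ be the largest integer with $2^{b/2}b^2\le1/(200\varepsilon)$. Then $2^b\ge c\,\varepsilon^{-2}/\ln^4(1/\varepsilon)$.

Choose $\lfloor q\rfloor$ unit vectors $v_i$ in dimension $O(\ln2q)$ with pairwise inner products at most $1/2$. Normalized random sign vectors work, by Hoeffding's inequality. Let $X$ consist of the points

$$a_{i,z}=\tfrac1{\sqrt3}\big(v_i,\ z/\sqrt b,\ 1\big),\qquad z\in\{\pm1\}^b.$$

Given $u$, pick a cluster $i$ in which at least half of the entries of $u$ vanish. Put $\xi_z=u_{i,z}-1$, so $\|\xi\|_2^2\ge2^{b-1}$. For $y\in\{\pm1\}^b$ and $|\theta|\le3$, consider the query

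$$x=\tfrac{\sqrt3}{25}\big(8v_i,\ y/\sqrt b,\ -8-\theta\big).$$

It has norm at most $1$. Points of other clusters have $25\langle a,x\rangle\le4+1-8+3=0$. Hence $\operatorname{loss}(x)\le\frac4{25}2^b$, and $25\operatorname{err}(x)$ equals

$$\Psi(y,\theta)=\sum_z\xi_z\big(\langle z,y\rangle/b-\theta\big)_+.$$

Let $\operatorname{dist}$ denote Hamming distance and let $\mathrm i=\sqrt{-1}$. The matrix $(\mathrm i^{\operatorname{dist}(y,z)})_{y,z}$ is the $b$-th tensor power of $\left(\begin{smallmatrix}1&\mathrm i\\ \mathrm i&1\end{smallmatrix}\right)$, so it is $2^{b/2}$ times a unitary matrix. Thus some $y$ has $|\sum_z\xi_z\mathrm i^{\operatorname{dist}(y,z)}|\ge\|\xi\|_2$. For this $y$ and some $l\in\{0,\dots,b\}$,

$$\Big|\sum_{z:\operatorname{dist}(y,z)=l}\xi_z\Big|\ge\frac{\|\xi\|_2}{b+1}.$$

With $t=1-2l/b$ we have

$$\Psi(y,t-2/b)-2\Psi(y,t)+\Psi(y,t+2/b)=\frac2b\sum_{z:\operatorname{dist}(y,z)=l}\xi_z.$$

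So one of these three thresholds gives $|\Psi|\ge\|\xi\|_2/(4b^2)\ge2^{b/2}/(6b^2)$. For the corresponding query,

$$|\operatorname{err}(x)|\ge\frac{2^{b/2}}{150b^2}\ge\tfrac43\,\varepsilon2^b>\varepsilon\big(\operatorname{loss}(x)+|X|/q\big).\qquad∎$$

**Proof of Theorem 3.2.** Write $N=N(k)$. Choose an integer $r=\Theta(\Lambda)$ such that the sets of Lemma C.3 with accuracy $4\varepsilon$ and $q\le k$ fit in dimension $r$.

First suppose that $N\ge Ck\Lambda^3$. Let $n=\lfloor c_0N/\Lambda^2\rfloor$ for a small constant $c_0$, and let $E$ attain $w_n$. By Lemma A.1,

$$w_n\ge\frac{\sqrt{nN}}{2k}\ge\frac{n\Lambda}{2\sqrt{c_0}\,k}.$$

Since $n\le k^2$, the K-convexity constant of $P_EK$ is $O(\Lambda)$. For $c_0$ small enough, Lemma A.2 therefore gives $\lambda(P_EK)\ge12n/k$. For $C$ large enough, this is at least $8\sqrt r$. Lemma C.2, applied to $P_EK$, yields blocks with $1\le k\rho_j\le k$ and $\sum_jk\rho_j\ge n/\sqrt r$. By Lemmas C.1 and C.3,

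$$m^*\ge\frac{c\,n}{\sqrt r\,\varepsilon^2\Lambda^4}\ge\frac{c\,N}{\varepsilon^2\Lambda^7}.$$

Otherwise $N<Ck\Lambda^3$ and $K$ contains $r$ orthonormal vectors. Then $K$ contains the ball of radius $1/\sqrt r$ in their span. Use this single block, with $q=k/\sqrt r$. The condition $4\varepsilon\le\min(1,q)/300$ holds because $(\varepsilon/k)\sqrt{\ln(k/\varepsilon)}$ is small. Since $\min(q,q^2)\ge k/r$, we obtain $m^*\ge ck/(\varepsilon^2\Lambda^5)\ge cN/(\varepsilon^2\Lambda^8)$. ∎

### C.3 Sharp lower bounds

**Lemma C.4.** *For each integer $h\ge1$ there is $c_h\in(0,1)$ with the following property. Let $\ell,s,D$ be positive integers with $\ell\le c_hs$ and $s\le c_h11^{-\ell}D$. Suppose that at least half of the entries of $\xi\in\mathbb R^{[D]\times[s]^h}$ have absolute value at least $1$. Then there are $T\subseteq[D]$ with $|T|=s$ and $U_1,\dots,U_h\subseteq[s]$ such that*

$$\Big|\sum_{T\times U_1\times\dots\times U_h}\xi\Big|\ge c_h\,s^{1+h/2}\sqrt\ell.$$

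*Proof.* We contract the last $h$ modes one at a time. Suppose that a fraction at least $\beta$ of the entries of the current tensor are *large*, meaning of absolute value at least $\tau$. Then a fraction at least $\beta/2$ of the fibers along its last mode contain at least $\beta s/2$ large entries.

Fix such a fiber and a positive integer $t\le\beta s/2$. Split the fiber into $t$ groups, each with at least $\beta s/(4t)$ large entries. Multiply the entries by random signs $\sigma\in\{\pm1\}^s$. The sum $Y$ over one group is symmetric, with $\mathbb EY^2\ge\tau^2\beta s/(4t)$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Paley–Zygmund inequality gives

$$\Pr\Big(Y\ge\tfrac12\sqrt{\mathbb EY^2}\Big)\ge\frac3{32}>\frac1{11}.$$

The groups are independent. So the signed sum over the fiber is at least $\tau\sqrt{\beta st}/4$ with probability at least $11^{-t}$. By linearity of expectation, some $\sigma$ contracts the tensor to one in which a fraction at least $11^{-t}\beta/2$ of the entries are at least $\tau\sqrt{\beta st}/4$.

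Start from $\beta=1/2$ and $\tau=1$. Apply this step $h-1$ times with $t=1$, and then once with $t=\ell$. All steps are allowed if $c_h$ is small. The result is a vector in $\mathbb R^D$ with $\Omega_h(11^{-\ell}D)$ positive entries of size $\Omega_h(s^{h/2}\sqrt\ell)$. Let $T$ consist of $s$ of these entries. Writing each sign vector as a difference of two indicator vectors expresses their sum as a signed sum over $2^h$ boxes $T\times U_1\times\dots\times U_h$. One of these boxes satisfies the claim. ∎

**Lemma C.5.** *There is an absolute constant $\varepsilon_1>0$ such that the following hold for $\gamma\in(0,1]$, $k\ge k_0(\gamma)$, and $k^{-1/\gamma}\le\varepsilon\le\varepsilon_1$.*

*(a) There is a $(k,\varepsilon)$-hard set for $\ell_1$ in dimension at most $k$ with $\Omega_\gamma(k\ln k/\varepsilon^2)$ points.*

*(b) There is an integer $r\le k^{\gamma/2}$ such that, for every $q\in[k^\gamma/12,k]$, there is a $(q,\varepsilon)$-hard set for the Euclidean norm on $\mathbb R^r$ with $\Omega_\gamma(q\sqrt{r\ln k}/\varepsilon^2)$ points.*

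*Proof.* Put $p=1$ and $q=k$ in case (a), and $p=2$ in case (b).

*Parameters.* Let $h=1$ if $\varepsilon\ge k^{-\gamma/8}$, and $h=\lceil8/\gamma^2\rceil$ otherwise. Set

$$\ell=\Big\lfloor\frac{\gamma\ln k}{10}\Big\rfloor,\qquad s=\Big\lfloor\Big(\frac{c_h^2\,\ell}{5\varepsilon^2}\Big)^{1/h}\Big\rfloor,\qquad R=2(h+1)s^{1/p},\qquad\eta=\frac1{2R\sqrt{h+2}},\qquad D=\lfloor q\eta s\rfloor.$$

For both choices of $h$ we have $\varepsilon^{-2/h}\le k^{\gamma/4}$, so $s\le k^{\gamma/3}$ for large $k$. If $h=1$, then $\ell\le c_hs$ because $\varepsilon_1$ is small. Otherwise $s=\Omega_\gamma(k^{\gamma/(4h)})$, and the same inequality holds for large $k$. Also $D/s=\Omega_\gamma(k^{2\gamma/3})$, whereas $11^\ell\le k^{\gamma/4}$. So the conditions of Lemma C.4 hold, and $s^h=\Theta_\gamma(\ln k/\varepsilon^2)$.

*The large side.* We need unit vectors $v_1,\dots,v_D$ and, for every $T\subseteq[D]$ of size $s$, a vector $y_T$ with

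$$\langle v_i,y_T\rangle=1\ \text{ for }i\in T,\qquad\langle v_i,y_T\rangle\le\tfrac12\ \text{ for }i\notin T.$$

For $p=1$, take $v_i=e_i$ and $y_T=\mathbf 1_T$.

For $p=2$, take the columns of the matrix $V$ from Lemma D.7. Since $D\le k^2$, we may use $r_0=\lceil Cs\ln k\rceil$ rows for every $q$. The compact convex set

$$\{V^Ty+z:\ \|y\|_2\le2\sqrt s,\ z_T=0,\ \|z\|_\infty\le\tfrac12\}$$

has support function $\zeta\mapsto2\sqrt s\|V\zeta\|_2+\frac12\|\zeta_{T^c}\|_1$. By Lemma D.7 this is at least $\langle\zeta,\mathbf 1_T\rangle$, so the set contains $\mathbf 1_T$. This provides $y_T$ with $\|y_T\|_2\le2\sqrt s$.

*Points and queries.* Index $X$ by $[D]\times[s]^h$, and put

$$a_{i,j_1,\dots,j_h}=\frac{(v_i,e_{j_1},\dots,e_{j_h},1)}{\sqrt{h+2}},\qquad x=\frac{(y_T,\mathbf 1_{U_1},\dots,\mathbf 1_{U_h},-h-\frac12)}{R}.$$

The points are unit vectors and $\|x\|_p\le1$. The inner product $\langle a,x\rangle$ equals $\eta$ on the box $T\times U_1\times\dots\times U_h$ and is at most $0$ elsewhere. Hence $\operatorname{loss}(x)\le\eta s^{h+1}$. By the choice of $D$, also $|X|/q\le\eta s^{h+1}$.

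Given $u$, apply Lemma C.4 to $\xi=u-\mathbf 1$. By the choice of $s$, the resulting query satisfies

$$|\operatorname{err}(x)|\ge\eta\,c_hs^{1+h/2}\sqrt\ell\ge\sqrt5\,\varepsilon\eta s^{h+1}>\varepsilon\big(\operatorname{loss}(x)+|X|/q\big).$$

So $X$ is hard. Its size is $Ds^h=\Theta_\gamma(q\,s^{1-1/p}\ln k/\varepsilon^2)$. For $p=1$ the dimension is $D+hs+1\le k$. For $p=2$ it is $r=r_0+hs+1=\Theta_\gamma(s\ln k)$. This is at most $k^{\gamma/2}$, and $\sqrt s\ln k=\Theta_\gamma(\sqrt{r\ln k})$. ∎

**Proof of Theorem 3.3.** Part (a) follows from Lemma C.5(a) and (3).

For part (b), take $r$ from Lemma C.5(b) with accuracy $4\varepsilon$. For large $k$ we have $\lambda\ge k^\gamma\ge8\sqrt r$, so Lemma C.2 applies to $P_EK$. Its radii satisfy $k\ge k\rho_j\ge k\lambda/(12\dim E)\ge k^\gamma/12$. Place a $(k\rho_j,4\varepsilon)$-hard set in each $F_j$. Lemma C.1 gives

$$m^*=\Omega_\gamma\Big(\sum_jk\rho_j\sqrt{r\ln k}/\varepsilon^2\Big)=\Omega_\gamma\big(k\lambda\sqrt{\ln k}/\varepsilon^2\big).\qquad∎$$

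### C.4 Impossibility for general Lipschitz losses

**Proof of Theorem 3.5.** Let $(\beta_j)_{j\ge1}$ be a binary sequence in which every finite word occurs infinitely often. Put $g(r)=(1-r)_+$ for $r\ge0$ and

$$g(-4^j)=4^{j-1}(1+\beta_j)\qquad\text{for }j\ge1.$$

Interpolate linearly in between. The slope on $[-4,0]$ is $0$ or $-1/4$. On $[-4^{j+1},-4^j]$ it lies in $[-7/12,-1/6]$. So $g$ is non-increasing and $1$-Lipschitz.

For $j=1,\dots,n$, give the point $4^j$ probability $p_j=4^{-j}/n$. Put the remaining mass at $0$. Then $\mathbb E|a|=1$. Suppose that a coreset gives $4^j$ the total weight $u_jp_j$. At the query $x=-4^t$, this point contributes $4^t(1+\beta_{j+t})/(4n)$ to $f_0(x)$.

Fix a word $y\in\{0,1\}^n$. Divide (1) by $4^t$, and let $t\to\infty$ along the positions with $(\beta_{t+1},\dots,\beta_{t+n})=y$. The contribution of the point $0$ vanishes in the limit, and we obtain

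$$\Big|\frac1{4n}\sum_{j=1}^n(u_j-1)(1+y_j)\Big|\le\varepsilon\Big(\frac12+\frac1k\Big)\le\frac{3\varepsilon}2.$$

Let $Z=\{j:u_j=0\}$. Comparing $y=0$ with $y=\mathbf 1_Z$ gives $|Z|/(4n)\le3\varepsilon\le1/8$. Hence $|Z|\le n/2$. ∎

## D Technical lemmas

**Lemma D.1** (Majorizing measure theorem [Tal14, Ch. 2]). *Every bounded $T\subset\mathbb R^d$ has partitions $\mathcal B_n$, $n\ge0$, with $|\mathcal B_n|\le2^{2^n}$ and $\sum_n2^{n/2}\operatorname{diam}_2B_n(x)\le Cw(T)$ for all $x\in T$. Here $B_n(x)$ is the cell containing $x$.*

**Lemma D.2** (Dual Sudakov inequality [LT91, §3.3]). *For every seminorm $\|\cdot\|$ and $\eta>0$, the Euclidean unit ball is covered by at most $\exp(C(\mathbb E\|G\|)^2/\eta^2)$ sets of $\|\cdot\|$-diameter at most $\eta$.*

A function class *$\eta$-shatters* points $v_1,\dots,v_n$ if there are levels $s_i$ such that, for every $y\in\{\pm1\}^n$, some function $\phi$ of the class has $y_i(\phi(v_i)-s_i)\ge\eta$ for all $i$. We view $K$ as a class of linear functions.

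**Lemma D.3** ([ABCH97]). *Let $0<\eta\le1$. Suppose that a class of functions from $m$ points to $[-1,1]$ does not $(\eta/4)$-shatter more than $n$ of them. Then it has an $\ell_\infty$ cover of radius $\eta$ and size at most $\exp(C(n+1)\ln^2(2m/\eta))$.*

**Lemma D.4** ([MS04, Lemma 3.1]). *If $K$ $\eta$-shatters $v_1,\dots,v_n$, then $\mathcal R^*(\sum_i\zeta_iv_i)\ge\eta\|\zeta\|_1$ for all $\zeta\in\mathbb R^n$.*

**Lemma D.5** (Pisier's inequality [Pis89, Ch. 2]). *For a norm $\mathcal R$ on $\mathbb R^d$, let the K-convexity constant $\kappa$ be the least number such that every square-integrable $\psi:\mathbb R^n\to\mathbb R^d$, for any $n$, satisfies*

$$\mathbb E\,\mathcal R(HG)^2\le\kappa^2\,\mathbb E\,\mathcal R(\psi(G))^2,\qquad H=\mathbb E[\psi(G)G^T].$$

*Then $\kappa\le C\ln(2d)$.*

**Lemma D.6** (Contraction [SB14, Lemma 26.9]). *For bounded $T\subset\mathbb R^n$, we have $\mathbb E\sup_{t\in T}\sum_i\sigma_i|t_i|\le\mathbb E\sup_{t\in T}\sum_i\sigma_it_i$.*

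**Lemma D.7** (Robust null space property [FR13, Theorems 6.13 and 9.2]). *Let $2s\le D$ and $r_0\ge Cs\ln(eD/s)$. There is a matrix $V\in\{\pm r_0^{-1/2}\}^{r_0\times D}$ such that, for all $\zeta\in\mathbb R^D$ and all $T\subseteq[D]$ with $|T|\le s$,*

$$\|\zeta_T\|_1\le\tfrac12\|\zeta_{T^c}\|_1+2\sqrt s\,\|V\zeta\|_2.$$
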